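# Learning Near-Minimax Dual Prices for Online Allocation of Scarce Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner places arriving individuals on first-come first-served waitlists for $m$ scarce treatments, using a policy learned from $n$ historical records. Tang, Koçyiğit, Rice, and Vayanos (2023) showed that sample dual prices are asymptotically optimal when treatment effects have no ties and their estimates converge uniformly. We replace this limit theorem by a finite-sample bound that holds for every distribution, counts only the individuals actually served, and has a nearly optimal constant. Let $b^t$ be the supply of treatment $t$ per individual and $\bar\sigma=\sum_t\sqrt{b^t(1-b^t)}$. Adding a quadratic term to the sample dual problem gives expected regret at most $0.3997\,\bar\sigma/\sqrt n$, plus an outcome-estimation term and a remainder of order $(\log n/n)^{3/4}$. Asymptotically, no learning rule can guarantee less than $\bar\sigma/\sqrt{2\pi n}\approx0.3989\,\bar\sigma/\sqrt n$, even with known mean outcomes. For one scarce treatment, our policy attains this constant exactly. Unregularized sample prices can lose twice as much.

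## 1. Introduction

We ask how much outcome is necessarily lost when the prices that ration scarce resources are learned from data. The motivating application is the allocation of housing to people experiencing homelessness in Los Angeles, as modeled by Tang et al. (2023). Each person is assessed on arrival and is either placed on the waitlist for one type of housing or offered services only. The decision may use the person's covariates but not the current state of the waitlists.

Tang et al. estimate mean outcomes, compute a dual price for each resource from a sample linear program, and send each person to the queue with the best estimated outcome net of price. Their Theorem 1 states that this policy is almost surely asymptotically optimal. It assumes that treatment effect differences are continuously distributed and that the estimates converge uniformly, and it gives no rate.

With finite data, learned prices do not balance supply and demand. A price that is too high leaves units idle. A price that is too low overloads a queue, so that people who benefit little displace people who benefit greatly. Both losses have order $n^{-1/2}$. Errors in the outcome model often have only a second-order effect, in which case the imbalance is the leading source of regret. We show that sample dual prices handle it suboptimally, and that a small change to the dual problem is almost the best possible remedy.

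### 1.1. Contributions of the Paper

- We propose a regularized dual-price queuing policy and bound its regret in finite samples, uniformly over distributions (Theorem 1). No assumption on ties is needed. Almost sure optimality follows from $L^1$-consistency of the estimates (Corollary 1).
- We prove a lower bound for all learning rules (Theorem 2). The two theorems determine the asymptotic minimax regret of learning prices exactly for $m=1$, and to within $0.2\%$ for every $m$. We do not close the remaining gap for $m\ge2$.
- We show that the policy of Tang et al. can incur twice the minimax lower bound, on instances that satisfy all their assumptions and with exact outcome estimates (Proposition 1).

Our policy uses separate records for estimating outcomes and for computing prices. We treat capacity constraints only, as does the theorem we improve.

### 1.2. Related Works

**Data-Driven Allocation of Public Resources.** The model and the queuing implementation are due to Tang et al. (2023). Haghi et al. (2026) train the outcome model through smoothed dual prices and bound capacity violations by $O_p(n^{-1/2})$ up to logarithms. Their experiments credit unserved individuals with the no-treatment outcome, as we do, but they prove no regret bound for that criterion. Ashlagi et al. (2022) study waiting times that act as self-adjusting prices. Such state-dependent mechanisms lie outside our policy class and our lower bound.

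**Policy Learning under Capacity Constraints.** Bhattacharya and Dupas (2012) study one treatment under a budget. Kitagawa and Tetenov (2018) consider random rationing of excess demand, which gives our objective for $m=1$, and prove $O(n^{-1/2})$ regret over VC classes. Sunada and Izumi (2025) study local asymptotic optimality among rules that satisfy the capacities by construction. The second-order effect of outcome errors under a margin condition is well known (Audibert and Tsybakov 2007, Feng et al. 2024), and we reuse that argument.

**Learning Prices from Samples.** Bid-price controls were analyzed by Talluri and van Ryzin (1998). Devanur and Hayes (2009), Agrawal et al. (2014), Hsu et al. (2016), and Teng and Wang (2026) give sample-size guarantees for learned prices. Random tie-breaking comes from this literature, and its uniform convergence methods already yield square-root rates, up to logarithms. Besbes and Mouchtaki (2023) give an exact worst-case analysis of the related data-driven newsvendor problem. To our knowledge, the minimax constant for dual-price allocation, the regularization that approaches it, and the factor-two loss of sample prices are new. Our proofs also use gross substitutability (Kelso and Crawford 1982) and a peakedness comparison (Birnbaum 1948).

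### 1.3. Organization and Notation

Section 2 gives the model, Section 3 the policy and its guarantee, and Section 4 the lower bounds. The appendix contains the proofs.

*Notation.* Treatments are indexed by $\mathcal T=\{0,\dots,m\}$, where $0$ means no treatment. Vectors in $\mathbb R^m$ are indexed by $t\ge1$, and every price vector is extended by $\mu^0=0$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The letter $C$ denotes constants that depend only on $m$ and the capacities.

## 2. Problem Statement, Problem Formulation, and Assumptions

### 2.1. Problem Statement and Problem Formulation

Individuals arrive i.i.d. with covariates $X\in\mathcal X\subseteq\mathbb R^d$ and potential outcomes $Y^t$. The mean outcomes $m^t(x)=\mathbb E[Y^t\mid X=x]$ lie in a known interval, which we rescale to $[0,1]$. Put $\tau^t=m^t-m^0$. A policy $\pi\in\Pi$ is a measurable map from $\mathcal X$ to distributions on $\mathcal T$. Its *load* on treatment $t$ is $q^t(\pi)=\mathbb E[\pi^t(X)]$. The benchmark is

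$$
z^\star=\max_{\pi\in\Pi}\Big\{\mathbb E\sum_{t\in\mathcal T}\pi^t(X)m^t(X)\;:\;q^t(\pi)\le b^t\ \ \forall t\ge1\Big\}.\tag{$\mathcal P$}
$$

We call the objective the *nominal value* of $\pi$. A maximizer $\pi^\star$ exists by weak-$*$ compactness. When the capacities are positive, Slater's condition gives strong duality and optimal dual prices $\mu^\star\ge0$.

A learned policy may overload a queue. Queue $t$ then serves a long-run fraction $b^t/q^t(\pi)$ of its entrants, in order of arrival. As in Tang et al., those still waiting at the horizon receive no treatment. By the strong law of large numbers, the long-run average outcome is

$$
z(\pi)=\mathbb E[m^0(X)]+\sum_{t\ge1}\min\{1,b^t/q^t(\pi)\}\,\mathbb E[\pi^t(X)\tau^t(X)].\tag{1}
$$

This is the nominal value of the feasible *rationed policy* given by $\bar\pi^t=\min\{1,b^t/q^t(\pi)\}\pi^t$ for $t\ge1$. Hence the *regret* $z^\star-z(\pi)$ lies in $[0,1]$. The proof in Tang et al. compares nominal values. Our upper bounds hold for both criteria.

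### 2.2. Assumptions

**Assumption 1 (Scarcity).** We have $b^t>0$ for all $t\ge1$, and $\sum_{t\ge1}b^t<1$.

**Assumption 2 (Sample splitting).** The estimates $\hat m^t:\mathcal X\to[0,1]$ are measurable. They are computed from training data independent of an i.i.d. pricing sample $X_1,\dots,X_n$ from the law of $X$.

The pricing sample needs no treatments or outcomes. We measure estimation error by

$$
\Delta(x)=\max_{t\in\mathcal T}\big(\hat m^t(x)-m^t(x)\big)-\min_{t\in\mathcal T}\big(\hat m^t(x)-m^t(x)\big).
$$

Let $\Gamma(x)\ge0$ be the gap between the two largest entries of $(m^t(x)-\mu^{\star,t})_{t\in\mathcal T}$. The operator $\mathbb E_X$ averages over a new individual with the data held fixed. Finally, set

$$
\sigma^t=\sqrt{b^t(1-b^t)},\qquad \bar\sigma=\sum_{t\ge1}\sigma^t .
$$

## 3. Regularized Dual-Price Queuing Policy: Solution Approach and Online Implementation

Consider first one treatment. Suppose that a group of mass exactly $b$ gains $1$ from it, while everyone else gains almost nothing. If the sample overrepresents the group, the sample price rises to nearly $1$ and excludes some of its members. If the sample underrepresents the group, the price falls to nearly $0$ and outsiders crowd its members out. Either way the full sampling error is lost, whereas the price $1/2$ loses almost nothing.

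We therefore pull the prices toward $1/2$. Put $\hat\tau^t=\hat m^t-\hat m^0$ and give record $i$ the scores

$$
S_i^t=\hat\tau^t(X_i)^++U_i^t/n,\qquad t\in\mathcal T,
$$

where the $U_i^t$ are independent uniform variables on $[0,1]$ that break ties. Let $\hat\mu$ be the unique solution of the convex quadratic program

$$
\min_{\mu\in\mathbb R^m}\ \frac1n\sum_{i=1}^n\max_{t\in\mathcal T}(S_i^t-\mu^t)+\sum_{t\ge1}b^t\mu^t+\frac2{\sqrt n}\sum_{t\ge1}\sigma^t\Big(\mu^t-\frac12\Big)^2.\tag{$\hat{\mathcal D}$}
$$

In effect, the last term replaces capacity $b^t$ by $b^t+4\sigma^t(\mu^t-\frac12)/\sqrt n$. The planner books two standard errors above capacity at price $1$, where idle units are most costly, and two below at price $0$, where overloading is most costly.

**Definition 1 (Regularized dual-price queuing policy).** Maintain one first-come first-served queue for each $t\ge1$.

1. For an arrival with covariates $x$, draw fresh uniforms $U^t$ and find the $t\in\mathcal T$ that maximizes $\hat\tau^t(x)^++U^t/n-\hat\mu^t$. The individual joins queue $t$ if $\hat\tau^t(x)>0$ and receives no treatment otherwise.
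2. Each unit of treatment $t$ goes to the head of queue $t$, and is stored while that queue is empty.

Denote the resulting policy by $\hat\pi_n\in\Pi$. Define

$$
\kappa_1=\frac1{\sqrt{2\pi}}=0.39894\ldots,\qquad
\kappa_m=\frac1{\sqrt{2\pi}}+\frac18\,\mathbb E\big[((Z-2)^+)^2\big]=0.39966\ldots\quad(m\ge2).
$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every distribution and every $n\ge2$, conditionally on the training data.*

*(i) The expected regret satisfies*

$$
\mathbb E[z^\star-z(\hat\pi_n)]\le\frac{\kappa_m\bar\sigma}{\sqrt n}+\mathcal E_n+C\Big(\frac{\log n}n\Big)^{3/4},
$$

*where*

$$
\mathcal E_n=\min\Big\{\mathbb E_X[\Delta],\ \ 2\,\mathbb E_X\big[\Delta\mathbf 1\{\Gamma<2\Delta\}\big]+C\|\Delta\|_\infty/\sqrt n\Big\}.
$$

*(ii) With probability at least $1-n^{-2}$,*

$$
z^\star-z(\hat\pi_n)\le\mathbb E_X[\Delta]+\frac{C\log n}{\sqrt n},\qquad q^t(\hat\pi_n)\le b^t+C\sqrt{\frac{\log n}n}\quad\forall t\ge1 .
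$$

*Both parts remain true if $z(\hat\pi_n)$ is replaced by the nominal value of $\hat\pi_n$.*

The proof first shows that sampling acts on the population problem as a Gaussian shock to demand, uniformly over distributions. Duality then bounds the regret by a sum of one term per treatment. Although all prices interact, substitutability makes each price increasing in its own shock once the independent part of the noise is fixed. This reduces each term to a variational problem over monotone functions of one variable, which we solve exactly.

In the corollaries, the training data may vary with $n$, and we write $\Delta_n$ for $\Delta$.

**Corollary 1.** *Under Assumptions 1 and 2, if $\mathbb E_X[\Delta_n]\to0$ almost surely, then $z(\hat\pi_n)\to z^\star$ almost surely. For outcomes in $[0,1]$, a single estimator achieves this for every distribution of observational data that satisfies conditional exchangeability, positivity, and consistency.*

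Thus neither the no-ties assumption nor the uniform convergence assumption of Tang et al. is needed.

**Corollary 2.** *Under Assumptions 1 and 2, suppose that the differences $m^t(X)-m^r(X)$, $t\ne r$, have bounded densities and that $\mathbb E\|\Delta_n\|_\infty^2=o(n^{-1/2})$. Then $\limsup_n\sqrt n\,\mathbb E[z^\star-z(\hat\pi_n)]\le\kappa_m\bar\sigma$.*

If $N$ training records give a root-mean-square uniform error $O(N^{-a})$ with $a>1/4$, then some $N=o(n)$ suffices in Corollary 2. Splitting the sample then leaves the leading constant unchanged.

**Remark 1.** Assumption 1 matters only for the constants. For arbitrary $b\in[0,1]^m$, drop the treatments with zero capacity and divide the other capacities by $m+1$. Independently replace each pricing record, with probability $m/(m+1)$, by a dummy whose true and estimated outcomes are zero. Dummies never join a queue, so loads and regret are also divided by $m+1$. The rate in Theorem 1 and the conclusion of Corollary 1 therefore extend to all capacities.

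## 4. Lower Bounds

### 4.1. Arbitrary Learning Rules

Consider rules that are given the true functions $m^t$ and $n$ historical records, and that return a possibly random element of $\Pi$. Let $R_n$ be the infimum over such rules of the worst-case expected regret over all distributions. A lower bound on $R_n$ also applies to rules that must estimate the $m^t$.

**Theorem 2.** *Under Assumption 1,*

$$
\frac{\bar\sigma}{\sqrt{2\pi}}\le\liminf_{n\to\infty}\sqrt n\,R_n\le\limsup_{n\to\infty}\sqrt n\,R_n\le\kappa_m\bar\sigma<1.002\,\frac{\bar\sigma}{\sqrt{2\pi}}.
$$

*In particular, $\sqrt n\,R_n\to\sqrt{b^1(1-b^1)/(2\pi)}$ when $m=1$. The lower bound persists if all $m^t(X)$ and their pairwise differences must be continuously distributed.*

### 4.2. Unregularized Dual Prices

With exact estimates, the policy $\tilde\pi_n$ of Tang et al. selects a maximizer of $m^t(x)-\tilde\mu^t$. Here $\tilde\mu$ is any optimal dual solution of the sample version of $(\mathcal P)$.

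**Proposition 1.** *Under Assumption 1, for every $\delta\in(0,1)$ there is a fixed distribution, satisfying all assumptions of Tang et al., for which*

$$
\liminf_{n\to\infty}\sqrt n\,\mathbb E[z^\star-z(\tilde\pi_n)]\ge(2-\delta)\frac{\bar\sigma}{\sqrt{2\pi}}.
$$

For the Los Angeles capacities $b=(0.142,0.041,0.046)$ reported by Tang et al., the leading term of the minimax regret lies between $0.3019/\sqrt n$ and $0.3025/\sqrt n$. For unregularized prices, it is at least $0.603/\sqrt n$ in the worst case.

# Appendix

## EC.1. Regularized Prices under Full Distributional Information

Throughout this section, $n$ and the training data are fixed. We analyze the population version of $(\hat{\mathcal D})$ under a demand shock.

Call a random vector $S\in\mathbb R^{\mathcal T}$ *tie-free* if every difference $S^t-S^r$, $t\ne r$, is atomless. For each $\mu$, the maximizer $L_\mu$ of $S^t-\mu^t$ is then almost surely unique. Put $Q^t(\mu)=\mathbb P(L_\mu=t)$ for $t\ge1$.

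**Lemma EC.1.** *Let $S$ be tie-free, let $\mu,\mu'\in\mathbb R^m$, and put $d=\mu'-\mu$.*

*(i) If $A=\{t\in\mathcal T:d^t<c\}$ for some $c$, then $\mathbb P(L_{\mu'}\in A)\ge\mathbb P(L_\mu\in A)$.*

*(ii) $\mathbb P(L_\mu\ne L_{\mu'})\le m\,|Q(\mu')-Q(\mu)|_1$.*

*Proof.* If $L_\mu=t\ne r=L_{\mu'}$, adding the two strict optimality inequalities gives $d^r<d^t$. Thus $L_\mu\in A$ implies $L_{\mu'}\in A$, which proves (i). It also gives

$$
\mathbb P(L_\mu\notin A,\ L_{\mu'}\in A)=\mathbb P(L_{\mu'}\in A)-\mathbb P(L_\mu\in A)\le|Q(\mu')-Q(\mu)|_1,
$$

where we compute the difference using whichever of $A$ and its complement omits $0$. There are at most $m$ nonempty proper sets $A$ of this form, and every switch enters one of them. This proves (ii). ∎

Now take $S^t=\hat\tau^t(X)^++U^t/n\in[0,2]$, which is tie-free. Let $\pi_\mu$ be the policy of Definition 1 with prices $\mu$, so that $q(\pi_\mu)\le Q(\mu)$. The function

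$$
F(\mu)=\mathbb E\max_{t\in\mathcal T}(S^t-\mu^t)+b\cdot\mu
$$

is convex, and $\nabla F=b-Q$ by dominated convergence. It is at least $b\cdot\mu-\min_{t\in\mathcal T}\mu^t$, so it is coercive by Assumption 1. Fix a minimizer $\mu_\circ$. Then $Q(\mu_\circ)=b$. All $m+1$ options are chosen with positive probability at $\mu_\circ$, so $|\mu_\circ^t|\le2$.

Define

$$
H(\mu)=\mathbb E[S^{L_\mu}]=F(\mu)+\mu\cdot(Q(\mu)-b),\qquad
\Lambda(\mu)=H(\mu_\circ)-H(\mu)+\sum_{t\ge1}(Q^t(\mu)-b^t)^+ .
$$

Since $L_\mu$ is optimal at prices $\mu$,

$$
H(\mu')-H(\mu)\le\mu\cdot\big(Q(\mu')-Q(\mu)\big)\qquad\forall\mu,\mu'.\tag{EC.1}
$$

The next lemma bounds the regret in terms of $\Lambda$.

**Lemma EC.2.** *For every $\mu$,*

$$
z^\star-z(\pi_\mu)\le\Lambda(\mu)+\frac3n+\min\Big\{\mathbb E_X[\Delta],\ 2\,\mathbb E_X[\Delta\mathbf 1\{\Gamma<2\Delta\}]+m\|\Delta\|_\infty|Q(\mu)-b|_1\Big\}.
$$

*The same bound holds for the nominal value.*

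*Proof.* Put $G(\pi)=\mathbb E\sum_t\pi^t\tau^t$ and $\hat G(\pi)=\mathbb E\sum_t\pi^t\hat\tau^t$. Since $\tau^t\le1$, rationing in (1) costs at most $\sum_t(Q^t(\mu)-b^t)^+$. It remains to bound $G(\pi^\star)-G(\pi_\mu)$.

Let $D(\pi,\pi')(x)$ be the total variation distance between $\pi(x)$ and $\pi'(x)$. Then

$$
G(\pi)-G(\pi')\le\hat G(\pi)-\hat G(\pi')+\mathbb E_X[\Delta\,D(\pi,\pi')].\tag{EC.2}
$$

Since $\hat G(\pi_\mu)=\mathbb E[\hat\tau^{L_\mu}(X)^+]$, we have $H(\mu)-1/n\le\hat G(\pi_\mu)\le H(\mu)$. By Assumption 1, we can extend $\pi^\star$ to a policy $\pi'$ with loads exactly $b$ by reassigning untreated individuals. Hence

$$
\hat G(\pi^\star)\le\mathbb E\sum_{t\in\mathcal T}\pi'^t\big((\hat\tau^t)^+-\mu_\circ^t\big)+b\cdot\mu_\circ\le F(\mu_\circ)=H(\mu_\circ).
$$

Applying (EC.2) to $(\pi^\star,\pi_\mu)$ proves the bound with $\mathbb E_X[\Delta]$.

For the second bound, put $\rho=G(\pi^\star)-G(\pi_{\mu_\circ})$ and $D=D(\pi^\star,\pi_{\mu_\circ})$. By (EC.2), $\rho\le\mathbb E_X[\Delta D]+1/n$. Let $t^\star(x)$ maximize $m^t(x)-\mu^{\star,t}$. Strong duality gives, for every feasible $\pi$,

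$$
G(\pi^\star)-G(\pi)\ge\mathbb E_X[\Gamma(1-\pi^{t^\star})].
$$

In particular, $\pi^\star$ selects $t^\star$ almost surely where $\Gamma>0$. Since $\pi_{\mu_\circ}$ is feasible, $\rho\ge\mathbb E_X[\Gamma D]$. The inequality $\Delta D\le\Gamma D/2+\Delta\mathbf 1\{\Gamma<2\Delta\}$ now yields

$$
\rho\le2\,\mathbb E_X[\Delta\mathbf 1\{\Gamma<2\Delta\}]+2/n.
$$

Finally, (EC.2) and Lemma EC.1(ii) give

$$
G(\pi_{\mu_\circ})-G(\pi_\mu)\le H(\mu_\circ)-H(\mu)+1/n+m\|\Delta\|_\infty|Q(\mu)-b|_1 .
$$

Adding the last two displays completes the proof. ∎

For a shock $\zeta\in\mathbb R^m$, let $\mu(\zeta)$ minimize $\sqrt nF(\mu)+2\sum_t\sigma^t(\mu^t-\frac12)^2-\zeta\cdot\mu$. It is characterized by

$$
u^t(\zeta):=\sqrt n\big(Q^t(\mu(\zeta))-b^t\big)=4\sigma^t\big(\mu^t(\zeta)-\tfrac12\big)-\zeta^t\qquad\forall t\ge1.\tag{EC.3}
$$

Put $g(\zeta)=\sqrt n\,\Lambda(\mu(\zeta))$, and let $e_t$ be the $t$th unit vector.

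**Lemma EC.3.** *(i) We have $|u(\zeta)|\le C(1+|\zeta|)$, $|g(\zeta)|\le C(1+|\zeta|^2)$, and*

$$
|g(\zeta)-g(\zeta')|\le C(1+|\zeta|+|\zeta'|)\,|\zeta-\zeta'|.
$$

*(ii) For every $\zeta$ and $t\ge1$, the function $h\mapsto\mu^t(\zeta+h(e_t-b))$ is nondecreasing.*

*Proof.* (i) The objective defining $\mu(\zeta)$ is strongly convex with modulus $4\min_t\sigma^t$. Hence $\mu(\cdot)$ is $C$-Lipschitz, and so is $u(\cdot)$ by (EC.3). Comparing the objective at $\mu(0)$ and at $\mu_\circ$ gives

$$
\sum_t\sigma^t\big(\mu^t(0)-\tfrac12\big)^2\le\sum_t\sigma^t\big(\mu_\circ^t-\tfrac12\big)^2\le C.
$$

Thus $|\mu(\zeta)|+|u(\zeta)|\le C(1+|\zeta|)$. Applying (EC.1) in both directions gives

$$
|H(\mu')-H(\mu)|\le\max\{|\mu|,|\mu'|\}\,|Q(\mu')-Q(\mu)|.
$$

The pairs $(\mu(\zeta),\mu_\circ)$ and $(\mu(\zeta),\mu(\zeta'))$ yield the two bounds on $g$.

(ii) Let $h>0$, $\mu=\mu(\zeta)$, $\mu'=\mu(\zeta+h(e_t-b))$, and $d=\mu'-\mu$. Suppose that $d^t<0$. Then $A=\{r:d^r<0\}$ contains $t$ but not $0$. Subtracting the two instances of (EC.3) and summing over $A$ gives

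$$
\sqrt n\big[\mathbb P(L_{\mu'}\in A)-\mathbb P(L_\mu\in A)\big]+h\Big(1-\sum_{r\in A}b^r\Big)=4\sum_{r\in A}\sigma^rd^r .
$$

The left side is positive by Lemma EC.1(i) and Assumption 1. The right side is negative, a contradiction. ∎

The following inequality determines the constant.

**Lemma EC.4.** *Let $\ell(z,v)=|z-v|+v(z-v)/2$. For every nondecreasing $\psi:\mathbb R\to\mathbb R$ with $\mathbb E[\psi(Z)^2]<\infty$,*

$$
\mathbb E\,\ell(Z,\psi(Z))\le\sqrt{2/\pi}+\tfrac14\mathbb E\big[((Z-2)^+)^2\big].
$$

*Proof.* Put $k(z,v)=\partial_v\ell(z,v)=\operatorname{sign}(v-z)+z/2-v$. Since $k(-z,-v)=-k(z,v)$,

$$
\ell(Z,\psi(Z))=|Z|+\int_0^\infty k(Z,v)\mathbf 1\{\psi(Z)>v\}\,dv+\int_0^\infty k(-Z,v)\mathbf 1\{\psi(Z)<-v\}\,dv.\tag{EC.4}
$$

By monotonicity, the two events say that $Z$, respectively $-Z$, lies in an upper half-line. Define $A(v,y)=\mathbb E[k(Z,v)\mathbf 1\{Z>y\}]$. We claim that

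$$
A(v,y)\le\tfrac12\mathbb E(Z-2-2v)^+\qquad\forall v>0,\ y\in[-\infty,\infty].\tag{EC.5}
$$

If $y\ge v$, then $k(Z,v)=(Z-2-2v)/2$ on $\{Z>y\}$, and (EC.5) follows.

If $y<v$, then $-k(Z,v)=(2v-2-Z)/2$ on $\{Z\le y\}$. Also $\mathbb E\,k(Z,v)=\mathbb P(|Z|\le v)-v$. Therefore

$$
A(v,y)\le\mathbb P(|Z|\le v)-v+\tfrac12\mathbb E(2v-2-Z)^+ .
$$

Let $W$ be uniform on $[-1,1]$ and independent of $Z$. For real $w$, we have $\mathbb E\operatorname{sign}(w-W)=w-(w-1)^++(-1-w)^+$. Taking $w=v-Z/2$ and averaging gives

$$
\mathbb P(|Z/2+W|\le v)=v-\tfrac12\mathbb E(2v-2-Z)^++\tfrac12\mathbb E(Z-2-2v)^+ .
$$

It thus suffices to show that $\mathbb P(|Z|\le v)\le\mathbb P(|Z/2+W|\le v)$.

Let $W'\sim N(0,3/4)$ be independent of $Z$, so that $Z/2+W'$ is standard normal. The density of $W'$ is at most $(3\pi/2)^{-1/2}<1/2$, so $|W|$ is stochastically smaller than $|W'|$. The function $w\mapsto\mathbb P(|Z/2+w|\le v)$ is even and decreases in $|w|$. This proves the comparison, and hence (EC.5).

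Take expectations in (EC.4). Fubini's theorem applies because $\psi(Z)$ is square integrable. Each integral contributes at most $\frac12\int_0^\infty\mathbb E(Z-2-2v)^+dv=\frac18\mathbb E[((Z-2)^+)^2]$. ∎

Equality holds for $\psi(z)=\operatorname{sign}(z)(|z|-2)^+/2$. For this policy, closing the gap in Theorem 2 therefore requires more than monotonicity. When $m=1$, the slack in (EC.1) suffices.

**Proposition EC.1.** *If $\xi\sim N(0,\operatorname{diag}(b)-bb^\top)$, then $\mathbb E\,g(\xi)\le\kappa_m\bar\sigma$.*

*Proof.* **Step 1: general $m$.** By (EC.1) with $\mu'=\mu_\circ$,

$$
g(\xi)\le\sum_{t\ge1}\big[u^t(\xi)^+-\mu^t(\xi)u^t(\xi)\big].
$$

Fix $t$ and put $Z=\xi^t/\sigma^t$. Gaussian regression gives $\xi=\xi_\perp+Z\,b^t(e_t-b)/\sigma^t$, with $\xi_\perp$ independent of $Z$. Conditionally on $\xi_\perp$, Lemma EC.3 and its proof show that $\psi(Z)=4(\mu^t(\xi)-\frac12)$ is a nondecreasing Lipschitz function of $Z$. By (EC.3), $u^t=\sigma^t(\psi(Z)-Z)$, so

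$$
(u^t)^+-\mu^tu^t=\tfrac12|u^t|-\big(\mu^t-\tfrac12\big)u^t=\tfrac12\sigma^t\,\ell(Z,\psi(Z)).
$$

Lemma EC.4 proves the claim for $m\ge2$.

**Step 2: $m=1$.** Drop the index $t$. We have the exact identity $g=u^+-\mu u-\sqrt n\,(F(\mu)-F(\mu_\circ))$. By (EC.3), $\psi$ is the inverse of the continuous increasing bijection

$$
y(v)=v+\sqrt n\,F'(\tfrac12+\tfrac v4)/\sigma .
$$

The function $y(v)-v$ is nondecreasing and vanishes at $v_\circ=4(\mu_\circ-\frac12)$. Hence

$$
\frac{2g(\xi)}\sigma=\ell(Z,\psi(Z))-\frac12\int_{\mathbb R}|y(v)-v|\,\mathbf 1\{v\text{ lies between }v_\circ\text{ and }\psi(Z)\}\,dv .
$$

Insert (EC.4) and take expectations. We show that each level $v>0$ makes a nonpositive contribution. Negative levels follow by the reflection $(z,v)\mapsto(-z,-v)$. Write $y=y(v)$.

If $v>v_\circ$, then $y\ge v$ and the "between" event is $\{Z>y\}$. The contribution is

$$
\tfrac12\mathbb E\big[(Z-y-2-v)\mathbf 1\{Z>y\}\big].
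$$

This is nonpositive, because $\mathbb E[Z-y\mid Z>y]\le\sqrt{2/\pi}$ for $y\ge0$.

If $v<v_\circ$, then $y\le v$ and the event is $\{Z<y\}$. The contribution is

$$
\mathbb P(|Z|\le v)-v+\tfrac12\mathbb E\big[(y-Z+v-2)\mathbf 1\{Z<y\}\big].
$$

Its derivative in $y$ has the sign of $\Phi(y)/\varphi(y)+v-2$, which increases in $y$. Its supremum over $y\le v$ is therefore reached at an endpoint. At $y=-\infty$ it equals $\mathbb P(|Z|\le v)-v\le0$. At $y=v$ it equals $A(v,v)$, which is nonpositive by the preceding calculation.

Thus $\mathbb E\,g(\xi)\le\sigma\,\mathbb E|Z|/2=\kappa_1\sigma$. ∎

## EC.2. Proofs

### EC.2.1. Proofs for Section 3

We need one sampling lemma. For i.i.d. copies $S_1,\dots,S_n$ of a tie-free vector, let $Q_n^t(\mu)$ be the fraction of records for which $t$ uniquely maximizes $S_i^t-\mu^t$. Put $\zeta_n(\mu)=\sqrt n(Q_n(\mu)-Q(\mu))$.

**Lemma EC.5.** *Let $S$ be any tie-free vector, and suppose that $Q(\mu_\circ)=b$.*

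*(i) Almost surely, for every $\mu$ and $t$, at most $m$ records have $t$ as a non-unique maximizer.*

*(ii) With probability at least $1-n^{-2}$, simultaneously for all $\mu$,*

$$
|\zeta_n(\mu)|\le C\sqrt{\log n},\qquad
|\zeta_n(\mu)-\zeta_n(\mu_\circ)|\le C\Big(\sqrt{|Q(\mu)-b|_1\log n}+\frac{\log n}{\sqrt n}\Big).
$$

*Proof.* For each $r\ne t$, the numbers $S_i^t-S_i^r$ are almost surely distinct. At most one record can therefore tie between $t$ and $r$, which proves (i).

For (ii), we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). Suppose that a class of sets has at most $N$ traces on any $2n$ points, and put $\epsilon=2\sqrt{\log(4N/\delta)/n}$. Then, with probability at least $1-2\delta$, every set $A$ in the class satisfies

$$
|\mathbb P_nA-\mathbb PA|\le\epsilon\sqrt{\max\{\mathbb PA,\mathbb P_nA\}},
$$

where $\mathbb P_n$ is the empirical measure. This implies $|\mathbb P_nA-\mathbb PA|\le\epsilon\sqrt{\mathbb PA}+\epsilon^2$.

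The cell $\{L_\mu=t\}$ is defined by thresholds on $m$ fixed differences. These cells therefore have at most $(2n+1)^m$ traces, as do their set differences, in either order, with $\{L_{\mu_\circ}=t\}$. By Lemma EC.1(ii), the set differences have probability at most $m|Q(\mu)-b|_1$. Apply the inequality to these $3m$ classes with $\delta=1/(6mn^2)$. ∎

**Proof of Theorem 1.** We condition on the training data throughout.

**Step 1: sampling as a shock.** The optimality conditions of $(\hat{\mathcal D})$ provide a fractional assignment of the records to their maximizers in which treatment $t\ge1$ receives the share $b^t+4\sigma^t(\hat\mu^t-\frac12)/\sqrt n$. Define

$$
\hat\zeta^t=4\sigma^t\big(\hat\mu^t-\tfrac12\big)-\sqrt n\big(Q^t(\hat\mu)-b^t\big).
$$

Then $\hat\mu=\mu(\hat\zeta)$ by (EC.3), and $|\hat\zeta^t-\zeta_n^t(\hat\mu)|\le m/\sqrt n$ by Lemma EC.5(i).

Let $\Omega_n$ be the event in Lemma EC.5(ii). On this event, $|\hat\zeta|\le C\sqrt{\log n}$. Lemma EC.3(i) gives

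$$
|Q(\hat\mu)-b|_1\le C\sqrt{\log n/n},\qquad\Lambda(\hat\mu)\le C\log n/\sqrt n .
$$

Together with Lemma EC.2, this proves part (ii).

**Step 2: Gaussian approximation.** Put $\zeta_\circ=\zeta_n(\mu_\circ)$ and $\delta_n=n^{-1/4}(\log n)^{3/4}$. On $\Omega_n$, Step 1 and Lemma EC.5(ii) give $|\hat\zeta-\zeta_\circ|\le C\delta_n$. Since $\delta_n$ is bounded, Lemma EC.3(i) yields, on $\Omega_n$,

$$
g(\hat\zeta)\le g(\zeta_\circ)+C\delta_n(1+|\zeta_\circ|),\qquad\sqrt n\,|Q(\hat\mu)-b|_1\le C(1+|\zeta_\circ|).\tag{EC.6}
$$

The vector $\zeta_\circ$ is a centered and scaled multinomial vector with covariance $\operatorname{diag}(b)-bb^\top$, and $\mathbb E|\zeta_\circ|^4\le C$. By Cauchy–Schwarz, $\mathbb E[|g(\zeta_\circ)|\mathbf 1_{\Omega_n^c}]\le C/n$.

Zhai (2018, Theorem 1.1) shows that a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^m$ of norm at most $\beta$ is within $\mathcal W_2$-distance $5\sqrt m\,\beta(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. Using an optimal coupling, Lemma EC.3(i), and Cauchy–Schwarz, we get $|\mathbb Eg(\zeta_\circ)-\mathbb Eg(\xi)|\le C\log n/\sqrt n$. Proposition EC.1 and (EC.6) now imply

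$$
\mathbb E[\Lambda(\hat\mu)\mathbf 1_{\Omega_n}]\le\frac{\kappa_m\bar\sigma+C\delta_n}{\sqrt n},\qquad
\mathbb E\big[|Q(\hat\mu)-b|_1\mathbf 1_{\Omega_n}\big]\le\frac C{\sqrt n}.
$$

Apply Lemma EC.2 on $\Omega_n$ and bound the regret by $1$ elsewhere. This proves part (i). The same argument applies to the nominal value. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1(ii) and the Borel–Cantelli lemma.

For the second, the three identifiability conditions make $m^t$ the regression function among historical records with treatment $t$. Fit a cubic partitioning estimate to the $N_t$ such training records, where $N_t\to\infty$, with side length $h\to0$ and $N_th^d\to\infty$. For bounded responses and any covariate law, this estimate converges almost surely in $L^2$ of that law (Györfi et al. 2002, Theorem 23.1). By positivity, the law of $X$ is absolutely continuous with respect to its law given treatment $t$. The errors are bounded, so they also vanish in $L^1$ of the law of $X$. Hence $\mathbb E_X[\Delta_n]\to0$ almost surely. ∎

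**Proof of Corollary 2.** A union bound over pairs of treatments gives $\mathbb P(\Gamma<s)\le Ks$ for some constant $K$. Thus $\mathcal E_n\le4K\|\Delta_n\|_\infty^2+C\|\Delta_n\|_\infty/\sqrt n$, whose expectation is $o(n^{-1/2})$. Apply Theorem 1(i). ∎

### EC.2.2. Proofs for Section 4

In both constructions, historical treatments are uniform on $\mathcal T$ and independent of $X$, and $Y^t=m^t(X)$. The identifiability conditions then hold, and only the covariates carry information about their law.

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\hat m=m$.

**Step 1: reduction to estimation.** Let $X\in\mathcal T$ have probabilities $p^t\in(0,b^t)$ for $t\ge1$, and $p^0=1-\sum_{t\ge1}p^t$. Set $m^0\equiv0$. For $t\ge1$, set $m^t(t)=1$, $m^t(0)=1/2$, and $m^t(x)=0$ otherwise. Put

$$
\chi^t(p)=(b^t-p^t)/p^0.
$$

By Assumption 1, it is feasible to give treatment $t$ to all of type $t$ and to a fraction $\chi^t(p)$ of type $0$. Hence $z^\star\ge\sum_{t\ge1}(b^t+p^t)/2$.

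Given any policy, put $c^t=\pi^t(0)$ and $x^t=p^0(c^t-\chi^t(p))$. The contribution of queue $t$ to (1) cannot decrease if we remove all types other than $0$ and $t$ from it and then admit all of type $t$. After these changes its load is $b^t+x^t$. Its contribution then falls short of $(b^t+p^t)/2$ by $|x^t|/2$ if $x^t\le0$, and by $p^tx^t/(2(b^t+x^t))$ if $x^t>0$. Consequently,

$$
z^\star-z(\pi)\ge\sum_{t\ge1}\frac{p^t}2\,\frac{|x^t|}{b^t+|x^t|}.
$$

Fix $M>0$ and $0<\gamma<\min_tb^t$. Put $p_\gamma^t=b^t-\gamma$ for $t\ge1$, and $\theta_\gamma=\min_{t\ge1}p_\gamma^t/b^t$. For $p=p_\gamma+h/\sqrt n$ with $h$ in a fixed finite set, we obtain, uniformly over policies,

$$
\sqrt n\,(z^\star-z(\pi))\ge(1-o(1))\,\frac{\theta_\gamma}2\min\big\{p_\gamma^0\,|\sqrt n(c-\chi(p))|_1,\ M\big\}.\tag{EC.7}
$$

**Step 2: the estimation bound.** We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). Suppose that a model is differentiable in quadratic mean at $p_\gamma$ with nonsingular information $I$, that $\chi$ has derivative $\dot\chi$ there, and that a loss $w$ has convex symmetric sublevel sets. Then any estimators $c_n$ satisfy

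$$
\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}\mathbb E_{p_\gamma+h/\sqrt n}\,w\big(\sqrt n(c_n-\chi(p_\gamma+h/\sqrt n))\big)\ge\mathbb E\,w(N),
$$

where $N$ is centered Gaussian with covariance $\dot\chi I^{-1}\dot\chi^\top$. Independent randomization can be appended to the observations without changing $I$.

Here $I^{-1}=\operatorname{diag}(p_\gamma)-p_\gamma p_\gamma^\top$, and $p_\gamma^0\dot\chi$ tends to minus the identity as $\gamma\to0$. Apply the theorem to the loss in (EC.7), and let $M\to\infty$ and then $\gamma\to0$. This gives

$$
\liminf_n\sqrt n\,R_n\ge\tfrac12\mathbb E|\xi|_1=\bar\sigma/\sqrt{2\pi}.
$$

**Step 3: removing ties.** Append an independent covariate $V$, uniform on $[0,1]^{\mathcal T}$, and replace $m^t$ by $(1-1/n)m^t+V^t/n$. These means and their differences are continuously distributed, and the regret of every policy changes by at most $2/n$. For the original means, a policy that uses $V$ is equivalent to its average over $V$. The lower bound is therefore unchanged. ∎

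**Proof of Proposition 1.** Put $\epsilon=\delta/(6(m+1))$. Let $X=(J,V)$, where $J\in\mathcal T$ satisfies $\mathbb P(J=t)=b^t$ for $t\ge1$, and $V$ is independent and uniform on $[0,1]^{\mathcal T}$. Define

$$
m^0(X)=\epsilon V^0,\qquad m^t(X)=(1-2\epsilon)\mathbf 1\{J=t\}+\epsilon(1+V^t)\quad(t\ge1).
$$

These means lie in $[0,1]$, and they and their differences are continuously distributed. For the tie-free vector $S=(m^t(X))_{t\in\mathcal T}$, the prices $\mu_\circ=(\frac12,\dots,\frac12)$ select treatment $J$. Thus $Q(\mu_\circ)=b$. Call this feasible policy $\pi_\circ$.

All treatment effects are almost surely positive. By Assumption 1, every optimal sample assignment therefore exhausts every scarce capacity. Complementary slackness and Lemma EC.5(i) give $|Q_n^t(\tilde\mu)-b^t|\le m/n$. Write $q=Q(\tilde\mu)$. The first bound in Lemma EC.5(ii) gives $|q-b|_1\le C\sqrt{\log n/n}$ with probability tending to one. The second then gives

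$$
\sqrt n(q-b)=-\zeta_n(\mu_\circ)+o_p(1),
$$

which converges in distribution to $-\xi$.

Write $m^t=\mathbf 1\{J=t\ne0\}+r^t$, where $r^t\in[-\epsilon,2\epsilon]$. From the indicator terms, $\pi_\circ$ earns $\sum_tb^t$, while the rationed version of $\tilde\pi_n$ earns at most $\sum_t\min\{1,b^t/q^t\}\min\{q^t,b^t\}$. The expected total variation distance between these two policies is at most $(m+1)|q-b|_1$: switching accounts for $m|q-b|_1$ by Lemma EC.1(ii), and rationing for the rest. Therefore

$$
z^\star-z(\tilde\pi_n)\ge\sum_{t\ge1}|q^t-b^t|\min\{1,b^t/q^t\}-3\epsilon(m+1)|q-b|_1 .
$$

After multiplication by $\sqrt n$, the right side converges in distribution to $(1-\delta/2)|\xi|_1$. Regret is nonnegative, so it dominates the positive part of the right side. Fatou's lemma and $\mathbb E|\xi|_1=2\bar\sigma/\sqrt{2\pi}$ complete the proof. ∎
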